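\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\begin{document}

\title{A Short Proof of Quadratic Convergence for the Newton Method with 0-1 Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local quadratic convergence theorem of Li and Song for a regularized Newton method in 0-1 loss optimization is given a short, self-contained proof, with the stated radius and constants. We compare the Newton matrix with a secant matrix. Their difference is block diagonal, and one bound on it gives both the existence of the step and the quadratic rate. We also determine when the convergence radius can be taken positive. The second-order sufficient condition alone does not ensure this, but its strong form does. Our version of the theorem covers the quadratic surface support vector machine, for which the original radius is zero.
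\end{abstract}

\begin{IEEEkeywords}
0-1 loss function, P-stationary point, Newton method, secant matrix, quadratic convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} support vector machine of Cortes and Vapnik \cite{CV} classifies points $x^i\in\R^m$ with labels $y_i\in\{-1,1\}$ by means of a hyperplane. Dagher \cite{Dagher} replaced the hyperplane by the zero set of $h(x)=\frac12x^TWx+b^Tx+\beta$, with $W$ symmetric. Wu, Yang and Ye \cite{WYY} charged a fixed price $\lambda>0$ for each violated margin:
\begin{equation}\label{svm}
\min_{W,b,\beta}~\sum_{i=1}^n\frac12\|Wx^i+b\|^2+\lambda\sum_{i=1}^n\ell_{0/1}(1-y_ih(x^i)).
\end{equation}
Here $\ell_{0/1}(t)$ is $1$ for $t>0$ and $0$ otherwise. Li and Song \cite{LS} treated \eqref{svm} as an instance of
\begin{equation}\label{prob}
\min_{X\in\R^{m\times p}}~f(X)+\lambda\sum_{i=1}^n\ell_{0/1}(1+\langle A_i,X\rangle),
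\end{equation}
where $f$ is of class $C^2$.

The Newton method for such problems is due to Zhou, Pan, Xiu and Qi \cite{ZPXQ}, who proved its local quadratic convergence for vector variables and a positive definite Hessian. Zhang, Xiu and Qi \cite{ZXQ} later gave second-order optimality conditions. The main theorem of Li and Song \cite[Theorem 4.1]{LS} carries the convergence result to \eqref{prob} under the second-order sufficient condition.

Their proof follows the scheme of \cite{ZPXQ} and has four stages. It first tracks the inclusions among four index sets and their counterparts at the solution. It next bounds the singular values of the Newton matrix over a neighborhood and over a range of the regularization parameter. It then bounds that parameter by the step length, which puts the unknown new error on both sides of an inequality. Finally, it treats the residual by a separate mean value argument.

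In this paper, the first stage is reduced to the persistence of strict inequalities, and the other three are replaced by one computation. If $e$ is the current error, the residual is exactly $Se$ for a secant matrix $S$. A step with Newton matrix $N$ therefore leaves an error $e^+$ with
\[
Ne^+=(N-S)e .
\]
The bound $\|N-S\|=O(\|e\|)$ shows both that $N$ is invertible and that $\|e^+\|=O(\|e\|^2)$. The residual estimates are read off from $Se$.

The tools are classical. Averaged Jacobians are standard in the analysis of Newton's method \cite{OR}. Kojima and Shindo \cite{KS} used the fact that Newton's method may switch among smooth equations with a common zero, and this idea also underlies \cite{ZPXQ,LS}. Regularizing the multiplier block by a quantity of the order of the residual is familiar from stabilized sequential quadratic programming \cite{Wright,Hager}. Our contributions are the following.\\
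(a) We prove the theorem of \cite{LS} without invoking any convergence theorem or any variational analysis (Theorems \ref{main} and \ref{LSthm}). Our rate constant is at most half of the original one, and the initial regularization parameter need not be small.\\
(b) The radius in that theorem is positive only if a certain constant $c_*$ is positive. We show that the claim $c_*>0$ in \cite[Lemma 4.2]{LS} is false in general. The theorem holds with its stated radius, but its hypotheses do not guarantee a nonempty ball of convergence. We give the exact condition for such a ball to exist (Proposition \ref{sharp}).\\
(c) We verify this condition for \eqref{svm} under natural assumptions, although $c_*=0$ for that model.

\section{Preliminaries}
We write $\E$ for $\R^{m\times p}$ with the trace inner product. Any other Euclidean space would serve equally well. Points of $\E\times\R^n$ are written $w=(X,z)$, with $\|w\|^2=\|X\|_F^2+\|z\|^2$. Linear maps carry the operator norm, and $B(w,\delta)$ is the open ball.

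Let $F_i(X)=1+\langle A_i,X\rangle$. For $\T\subseteq\{1,\dots,n\}$, with complement $\bar\T$, put $A_\T D=(\langle A_i,D\rangle)_{i\in\T}$. The adjoint map is $A_\T^Ty=\sum_{i\in\T}y_iA_i$.

Fix $\alpha>0$ and set $\eta=\sqrt{2\alpha\lambda}$. For $v\in\R$, let ${\rm prox}(v)$ be the set of minimizers of
\[
u\mapsto\lambda\ell_{0/1}(u)+(u-v)^2/(2\alpha).
\]
Its only possible elements are $0$ and $v$. It contains $0$ exactly when $v\in[0,\eta]$, and it contains $v$ exactly when $v\notin(0,\eta)$.

\section{The optimality conditions}
\begin{definition}\cite{ZPXQ,LS}
The pair $w^*=(X^*,z^*)$ is P-stationary for \eqref{prob} with parameter $\alpha$ if $\nabla f(X^*)+\sum_iz_i^*A_i=0$ and $F_i(X^*)\in{\rm prox}(F_i(X^*)+\alpha z_i^*)$ for every $i$.
\end{definition}

For such a pair, put $Q_*=\nabla^2f(X^*)$ and
\[
\T_+=\{i\mid z_i^*\ne0\},\qquad \T_*=\{i\mid F_i(X^*)=0\}.
\]
As in \cite{LS}, let
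\[
\alpha_*=\min\Big\{\min_{F_i(X^*)>0}\frac{F_i(X^*)^2}{2\lambda},~\min_{z_i^*>0}\frac{2\lambda}{(z_i^*)^2}\Big\},
\]
where $\min\emptyset=+\infty$. \emph{From now on, $w^*$ is P-stationary with $0<\alpha<\alpha_*$.} The bound on $\alpha$ excludes $F_i(X^*)=\eta$ and $\alpha z_i^*=\eta$. The description of ${\rm prox}$ therefore gives
\begin{equation}\label{strict}
\begin{aligned}
i\in\T_+&\ \Longrightarrow\ F_i(X^*)=0,\quad \alpha z_i^*\in(0,\eta),\\
i\notin\T_*&\ \Longrightarrow\ z_i^*=0,\quad F_i(X^*)\notin[0,\eta].
\end{aligned}
\end{equation}

\begin{assumption}\label{LI}
The family $(A_i)_{i\in\T_*}$ is linearly independent.
\end{assumption}

The \emph{second-order sufficient condition} of \cite{ZXQ,LS} requires $\langle D,Q_*D\rangle>0$ for all nonzero $D$ in the cone
\[
K=\{D\mid A_{\T_+}D=0,\ A_{\T_*}D\le0\}.
\]
Its \emph{strong} form, in the sense of Robinson \cite{Robinson}, requires the same on the subspace $\ker A_{\T_+}$.

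\section{Newton method}
We recall the method of \cite{ZPXQ,LS} and then state the results. The proofs are in the appendix.

\subsection{Stationary equation}
For an index set $\T$, define
\[
\Psi(w;\T)=\begin{pmatrix}\nabla f(X)+A_\T^Tz_\T\\ F(X)_\T\\ z_{\bar\T}\end{pmatrix}.
\]
Inspection of the three blocks shows that $\Psi(w^*;\T)=0$ exactly when $\T$ belongs to
\[
\F=\{\T\mid\T_+\subseteq\T\subseteq\T_*\}.
\]
Put $v_i(w)=F_i(X)+\alpha z_i$. At the point $w$, the method selects
\begin{align*}
\T(w)={}&\{i\mid v_i(w)\in(0,\eta)\}\\
&\cup\{i\mid F_i(X)=0,\ \alpha z_i\in\{0,\eta\}\}.
\end{align*}
All we need from this rule is
\begin{equation}\label{rule}
\{i\mid v_i(w)\in(0,\eta)\}\subseteq\T(w)\subseteq\{i\mid v_i(w)\in[0,\eta]\}.
\end{equation}

\subsection{Algorithmic design}
For a linear map $Q$ on $\E$ and $\gamma\ge0$, define, in the coordinates $(X,z_\T,z_{\bar\T})$,
\[
J_\T(Q,\gamma)=\begin{pmatrix}Q&A_\T^T&0\\ A_\T&-\gamma I&0\\ 0&0&I\end{pmatrix}.
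\]
The Jacobian of $\Psi(\cdot\,;\T)$ at $w$ is $J_\T(\nabla^2f(X),0)$. Two such matrices with the same $\T$ have a block diagonal difference, so
\begin{equation}\label{diag}
\|J_\T(Q,\gamma)-J_\T(Q',0)\|\le\max\{\|Q-Q'\|,\gamma\}.
\end{equation}

\begin{algorithm}[H]
\caption{Newton method for \eqref{prob}, from \cite{ZPXQ,LS}.}\label{alg}
\begin{algorithmic}
\STATE Choose $w^0$, $\gamma_{-1}\ge0$, $\rho>0$ and $\tau\in(0,1)$.
\FOR{$k=0,1,\dots$}
\STATE Put $\T_k=\T(w^k)$ and $\Psi_k=\Psi(w^k;\T_k)$. Stop if $\Psi_k=0$.
\STATE Put $\gamma_k=\min\{\tau\gamma_{k-1},\rho\|\Psi_k\|\}$.
\STATE Solve $J_{\T_k}(\nabla^2f(X^k),\gamma_k)D^k=-\Psi_k$.
\STATE Put $w^{k+1}=w^k+D^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
If the algorithm stops, we continue the sequence with zero steps.

\subsection{Local quadratic convergence}
\begin{assumption}\label{Lip}
There are $L_*\ge0$ and $\delta_0^*>0$ such that, for $X,X'\in B(X^*,\delta_0^*)$,
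\[
\|\nabla^2f(X)-\nabla^2f(X')\|\le L_*\|X-X'\|_F .
\]
\end{assumption}
In \cite{LS} the left side carries the Frobenius norm. That assumption implies ours with the same $L_*$.

\begin{lemma}\label{index}
There is $\delta_1^*\in(0,\delta_0^*]$ such that $\T(w)\in\F$, or equivalently $\Psi(w^*;\T(w))=0$, for all $w\in B(w^*,\delta_1^*)$.
\end{lemma}

Below, $\delta_1^*$ is any radius with this property.

\begin{theorem}\label{main}
Let Assumption \ref{Lip} hold, and let $c,C>0$ satisfy
\begin{equation}\label{reg}
2c\|d\|\le\|J_\T(Q_*,0)d\|\le\tfrac12C\|d\|
\end{equation}
for all $\T\in\F$ and all $d\in\E\times\R^n$. Put
\[
\kappa=\frac{\max\{L_*/2,\ \rho C\}}{c},\qquad \delta=\min\Big\{\delta_1^*,\frac1{2\kappa}\Big\}.
\]
If $w^0\in B(w^*,\delta)$, then every Newton matrix in Algorithm \ref{alg} is invertible, and the errors $r_k=\|w^k-w^*\|$ satisfy
\begin{equation}\label{rates}
r_{k+1}\le\kappa r_k^2\le\tfrac12r_k,\qquad cr_k\le\|\Psi_k\|\le Cr_k .
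\end{equation}
\end{theorem}

The theorem of Li and Song corresponds to one choice of $c$ and $C$. Let $H(\T)$ be the upper left $2\times2$ block part of $J_\T(Q_*,0)$. Their constants are
\begin{align*}
C_*&=2\max\{1,\sigma_{\max}(H(\T_*))\},\\
c_*&=\tfrac12\min\{1,\min_{\T\subseteq\T_*}\sigma_{\min}(H(\T))\},\\
\delta^*&=\min\Big\{\delta_1^*,\frac{c_*}{2(L_*+2\rho C_*)}\Big\},
\end{align*}
where $\sigma$ denotes a singular value. Their minimum for $\delta^*$ also lists $c_*/(2L_*)$, which is redundant.

\begin{theorem}[{\cite[Theorem 4.1]{LS}}]\label{LSthm}
Let Assumption \ref{Lip} hold and let $w^0\in B(w^*,\delta^*)$. Put
\[
\theta_*=\frac{L_*+2\rho C_*}{c_*},\quad R=\|X^0-X^*\|_F+\|z^0-z^*\|.
\]
Then Algorithm \ref{alg} has the following properties.\\
(i) Each $D^k$ is uniquely defined, and $D^k\to0$.\\
(ii) The iterates converge to $w^*$, and
\begin{multline*}
\|X^{k+1}-X^*\|_F+\|z^{k+1}-z^*\|\\
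\le\theta_*\big(\|X^k-X^*\|_F^2+\|z^k-z^*\|^2\big).
\end{multline*}
(iii) The residuals satisfy $\|\Psi_{k+1}\|\le\theta_*C_*c_*^{-2}\|\Psi_k\|^2$. Given $\epsilon>0$, one has $\|\Psi_k\|<\epsilon$ for every $k\ge1$ with
\begin{equation}\label{count}
k\ge\log_2\Big(2R\sqrt{\theta_*C_*^3/c_*^2}\Big)-\log_2\sqrt\epsilon .
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{LS} also assumes $\gamma_{-1}\le c_*/2$, Assumption \ref{LI} and the second-order sufficient condition. None of these is needed here. We have corrected two misprints in agreement with the appendix of \cite{LS}: the Hessian in $H(\T)$ is taken at $X^*$, and the right side of (ii) contains $z^k$ rather than $z^{k+1}$. We have also made explicit the conventions $\delta_1^*\le\delta_0^*$ and $k\ge1$. The second is necessary, because \eqref{count} admits $k=0$ for an $\epsilon$ of order $R^2$, whereas $\|\Psi_0\|$ has order $R$.
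\end{remark}

If $c_*=0$, the ball $B(w^*,\delta^*)$ is empty. Theorem \ref{main} may still apply, since it involves only the sets in $\F$. Call $w^*$ \emph{regular} if $J_\T(Q_*,0)$ is invertible for every $\T\in\F$. As $\F$ is finite, this says that \eqref{reg} holds for some $c,C>0$.

\begin{proposition}\label{sharp}
Let Assumption \ref{LI} hold.\\
(i) The strong second-order sufficient condition implies that $w^*$ is regular. The ordinary condition implies it when $|\T_*\setminus\T_+|\le1$, and in particular under strict complementarity.\\
(ii) If $w^*$ is not regular and $\gamma_{-1}=0$, there are points $w^0$ arbitrarily close to $w^*$ at which $\Psi_0\ne0$ and the Newton matrix is singular.
\end{proposition}

The value $\gamma_{-1}=0$ is allowed in \cite[Theorem 4.1]{LS}. Thus, under the hypotheses of that theorem, regularity is necessary and sufficient for the method to be well defined and quadratically convergent on some ball about $w^*$ for all allowed $\gamma_{-1}$. Part (i) includes the positive definite case treated in \cite{ZPXQ}.

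\section{Examples}
\subsection{The second-order sufficient condition is not enough}
Take $\E=\R^2$, $n=2$, $u_i=F_i(X)=1+X_i$ and
\[
f(X)=\tfrac12(u_1+u_2)^2 .
\]
The point with $u=z=0$ is P-stationary, with $\alpha_*=+\infty$, $\T_+=\emptyset$ and $\T_*=\{1,2\}$. Assumptions \ref{LI} and \ref{Lip} hold. So does the second-order sufficient condition, since $(D_1+D_2)^2>0$ for nonzero $D\le0$. However, $H(\emptyset)=Q_*$ has rank one, so $c_*=0$.

Start the method at $u=(-t,-t)$, $z=0$, with $t>0$ arbitrarily small. Then $\T_0=\emptyset$. For every $\gamma_0$, the Newton equation says only that $D_1+D_2=2t$ and that $z$ stays zero. The next iterate can therefore be any point with $u=(s,-s)$ and $z=0$. If $s>\eta$, the algorithm stops there, at distance $\sqrt2\,s$ from $w^*$.

\subsection{The quadratic surface model}
For \eqref{svm}, let $\E$ be the space of triples $X=(W,b,\beta)$ with $W$ symmetric. Since $f$ does not depend on $\beta$, the map $H(\emptyset)=Q_*$ is singular, and again $c_*=0$.

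Suppose that Assumption \ref{LI} holds, that the $x^i$ affinely span $\R^m$, and that $(W^*,b^*)\ne0$. For $D=(D_1,d_2,d_3)$ we have
\[
\langle D,Q_*D\rangle=\sum_i\|D_1x^i+d_2\|^2,
\]
which vanishes only when $D=(0,0,d_3)$. In particular $\nabla f(X^*)=Q_*X^*\ne0$, so $\T_+\ne\emptyset$. As $\langle A_i,(0,0,d_3)\rangle=-y_id_3$, no nonzero direction of this form lies in $\ker A_{\T_+}$. The strong condition holds, and Theorem \ref{main} gives quadratic convergence on a ball of positive radius, with $L_*=0$.

\section{Conclusion}
The local theory of Algorithm \ref{alg} rests on two facts: every equation selected near $w^*$ vanishes at $w^*$, and the Newton matrix differs from the secant matrix by the order of the error. These give the theorem of \cite{LS} with its constants. Second-order conditions enter only in checking that $w^*$ is regular.

\appendix
\section*{Proof of Lemma \ref{index}}
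By \eqref{strict}, $v_i(w^*)\in(0,\eta)$ for $i\in\T_+$, and $v_i(w^*)\notin[0,\eta]$ for $i\notin\T_*$. These finitely many open conditions persist near $w^*$, where \eqref{rule} then gives $\T_+\subseteq\T(w)\subseteq\T_*$.\hfill\IEEEQED

\section*{Proof of Theorem \ref{main}}
Suppose that $w^k\in B(w^*,\delta)$. Write $e=w^k-w^*$, $r=\|e\|$ and $\T=\T_k$. Then $\kappa r\le\frac12$, and $\T\in\F$ by Lemma \ref{index}. Put
\begin{gather*}
Q(s)=\nabla^2f(X^*+s(X^k-X^*)),\\
\bar Q=\int_0^1Q(s)\,{\rm d}s,\qquad S=J_\T(\bar Q,0).
\end{gather*}
Since $\Psi(w^*;\T)=0$, integrating the Jacobian from $w^*$ to $w^k$ gives $\Psi_k=Se$.

By Assumption \ref{Lip}, $\bar Q$ is within $L_*r/2$ of both $Q(0)=Q_*$ and $Q(1)$. As $L_*r/2\le c\kappa r\le c/2$ and $c\le C$, \eqref{diag} and \eqref{reg} give
\begin{equation}\label{secant}
\tfrac32c\|d\|\le\|Sd\|\le C\|d\|\qquad\text{for all }d.
\end{equation}
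Taking $d=e$ proves the residual bounds in \eqref{rates}. In particular, the algorithm can stop at $w^k$ only if $w^k=w^*$, and then nothing remains to be proved.

Otherwise, let $N=J_\T(Q(1),\gamma_k)$ be the Newton matrix. Since $0\le\gamma_k\le\rho\|\Psi_k\|\le\rho Cr$, \eqref{diag} gives
\[
\|N-S\|\le\max\{L_*r/2,\ \rho Cr\}=c\kappa r\le c/2 .
\]
By \eqref{secant}, $N$ is therefore invertible with $\|N^{-1}\|\le1/c$, and
\begin{align*}
r_{k+1}&=\|e-N^{-1}Se\|\\
&=\|N^{-1}(N-S)e\|\le\kappa r^2\le r/2 .
\end{align*}
Thus $w^{k+1}\in B(w^*,\delta)$, and the theorem follows by induction.\hfill\IEEEQED

\section*{Proof of Theorem \ref{LSthm}}
The open ball $B(w^*,\delta^*)$ contains $w^0$, so $c_*>0$. For $\T\in\F$ we have $J_\T(Q_*,0)={\rm diag}(H(\T),I)$, and $H(\T)$ is a submatrix of $H(\T_*)$. Hence \eqref{reg} holds with $c=c_*$ and $C=C_*$. For this choice $\kappa\le\theta_*/2$ and $\delta^*\le\delta$, so Theorem \ref{main} applies and gives $r_k\le2^{-k}R$.

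Part (i) follows from $\|D^k\|\le r_k+r_{k+1}$. The left side in (ii) is at most $\sqrt2\,r_{k+1}\le\theta_*r_k^2$. For (iii), \eqref{rates} gives
\[
\|\Psi_{k+1}\|\le\tfrac12\theta_*C_*r_k^2 .
\]
Inserting $r_k\le\|\Psi_k\|/c_*$ proves the first claim. Inserting $r_k\le2^{-k}R$ and shifting the index gives, for $k\ge1$,
\[
\|\Psi_k\|\le\tfrac12\,4^{1-k}\theta_*C_*R^2 .
\]
Condition \eqref{count} says that $4^{1-k}\theta_*C_*R^2\le(c_*/C_*)^2\epsilon$. Since $c_*\le C_*$, it implies $\|\Psi_k\|\le\epsilon/2$.\hfill\IEEEQED

\section*{Proof of Proposition \ref{sharp}}
(i) We use the standard argument for saddle point matrices \cite[Lemma 16.1]{NW}. Let $\T\in\F$ and let $(D,y,y')$ lie in the kernel of $J_\T(Q_*,0)$. Then $y'=0$, $A_\T D=0$ and $Q_*D+A_\T^Ty=0$. Hence $D\in\ker A_{\T_+}$ and
\[
\langle D,Q_*D\rangle=-\langle A_\T D,y\rangle=0 .
\]
The strong condition gives $D=0$, and Assumption \ref{LI} then gives $y=0$. If $|\T_*\setminus\T_+|\le1$, then $\ker A_{\T_+}=K\cup(-K)$, so the ordinary and strong conditions coincide.

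(ii) Choose $\T\in\F$ with $J_\T(Q_*,0)$ singular. For small $t>0$, take $X^0=X^*$, $z_i^0=z_i^*+t$ for $i\in\T$, and $z_i^0=-t$ for $i\notin\T$. Then $w^0\to w^*$ as $t\to0$. By \eqref{strict}, $v_i(w^0)$ lies in $(0,\eta)$ for $i\in\T$ and outside $[0,\eta]$ for $i\notin\T$. Thus $\T_0=\T$ by \eqref{rule}, and
\[
\Psi_0=t\Big(\sum_{i\in\T}A_i,\ 0,\ -\mathbf 1_{\bar\T}\Big),
\]
which is nonzero by Assumption \ref{LI}. Since $\gamma_0=0$, the Newton matrix is the singular matrix $J_\T(Q_*,0)$.\hfill\IEEEQED

\end{document}
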